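# When the CQ Algorithm Converges Strongly for Every Convex Constraint: A Criterion in $p$-Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem $x\in C$, $Ax\in Q$, where $A\neq0$ maps a $p$-uniformly convex and uniformly smooth Banach space into a uniformly convex and uniformly smooth one. Fix $A$, $Q$ and a closed convex set $S$, and consider the Bregman CQ algorithm with the usual step sizes and with zero or summable Halpern weights. We prove that it converges strongly for all consistent closed convex constraints $C\subset S$ if and only if every such problem with a unique solution is well posed. When $S$ is the whole space, this is a Kadec–Klee condition on the boundary of $A^{-1}(Q)$. In particular, the projected Landweber method for a solvable equation $Ax=b$ converges strongly under all consistent closed convex constraints if and only if $A$ has closed range and finite-dimensional kernel. We also characterize the closed convex subsets of a Hilbert space for which alternating projections with every intersecting closed convex set converge in norm.

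## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $A:E_1\to E_2$ be a nonzero bounded linear operator, and let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [10] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

Byrne's CQ algorithm [9] solves (1) in Hilbert spaces in the sense of weak convergence. Schöpfer, Schuster and Louis [18] carried the algorithm over to $p$-uniformly convex and uniformly smooth spaces. To obtain strong convergence there, Wang [20] added a projection onto two half-spaces, and Shehu [19] added a Halpern anchor.

In the notation of Section 2, the methods of [9, 18, 19] all have the form

$$
\begin{cases}
Jy_n=\alpha_nJu+(1-\alpha_n)\big[Jx_n-t_nA^*J_2(Ax_n-P_QAx_n)\big],\\
x_{n+1}=\Pi_Cy_n,\qquad n\ge1,
\end{cases}\tag{2}
$$

where $u,x_1\in C$ and $\alpha_n\in[0,1]$. We use the step sizes

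$$0<t_-\le t_n\le t_+<\Big(\frac{q}{C_q\|A\|^q}\Big)^{1/(q-1)}. \tag{3}$$

The CQ algorithm is the case $\alpha_n=0$. After its relaxation parameters are absorbed into $t_n$, Shehu's result reads as follows.

**Theorem 1.1** ([19, Theorem 3.1]). *Let $E_1$ and $E_2$ be $p$-uniformly convex and uniformly smooth, and suppose that (1) has a solution. If (3) holds, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (2) converges strongly to the Bregman projection of $u$ onto the solution set.*

Some modification of the CQ algorithm is needed in general. Hundal [15] constructed a hyperplane and a cone in $\ell_2$ whose alternating projections do not converge in norm. His example was simplified and adapted in [5, 16], and Bauschke and Tung [6] recently found examples in which the Cesàro means also fail to converge strongly. These constructions use special sets in a Hilbert space.

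In the other direction, strong convergence is known under compactness, interiority, uniform convexity or regularity assumptions [3, 13], and for certain lattice constraints [2, 3, 8]. For $Q=\{b\}$ in Hilbert spaces, Eicke [12] proved it when $I-tA^*A$ is compact; see also the survey [11]. Borwein, Sims and Tam [8] ask which conditions on the sets are required for norm convergence. For problem (1), where $A$ and $Q$ describe the measurements and $C$ expresses prior information, this suggests the following.

**Question.** For which $A$ and $Q$ does the CQ algorithm converge strongly without an anchor, whatever convex prior information is imposed?

We answer this question under the assumptions of Section 2, which include those of Theorem 1.1 on the spaces. We may also confine $C$ to a prescribed closed convex set $S$. Theorem 3.3 shows that, for summable $\alpha_n$, strong convergence for all consistent $C\subset S$ is equivalent to well-posedness of all the uniquely solvable problems among them. Theorem 3.4 and Corollary 4.1 make this criterion explicit when $S=E_1$ and when $Q$ is a point.

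The main work is the necessity. As in [15], and in the spirit of Baillon's earlier example [1], we lift a weakly null path by rapidly decreasing heights. In our setting the space, the operator and $Q$ are given, and the orbit cannot be computed. We control it through the fact that a difference of two Bregman distances is an affine function of their common second argument.

## 2. Preliminaries

Throughout, $2\le p<\infty$ and $1/p+1/q=1$. The space $E_1$ is $p$-uniformly convex and uniformly smooth, and $E_2$ is uniformly convex and uniformly smooth. All Lebesgue spaces with exponent in $(1,\infty)$ are covered by a suitable $p$. We write $\rightharpoonup$ for weak convergence and $B_R$ for the closed ball of radius $R$ about $0$.

Let $J$ and $J_2$ be the derivatives of $\|\cdot\|^p/p$ on $E_1$ and $E_2$. Both are uniformly continuous on bounded sets, and $J$ is a bijection onto $E_1^*$. The Bregman distance is

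$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$

The Bregman projection $\Pi_Cy$ is the minimizer of $\Delta(y,\cdot)$ on $C$. We use the following standard facts, in which $\tau>0$ is a constant (see [18, 19]):

$$\tau\|x-y\|^p\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle, \tag{4}$$

$$\Delta(y,w)=\Delta(y,x)+\Delta(x,w)+\langle Jy-Jx,x-w\rangle, \tag{5}$$

$$\langle Jy-J\Pi_Cy,\,w-\Pi_Cy\rangle\le0\qquad(w\in C). \tag{6}$$

The metric projection $P_Q$ satisfies $\langle J_2(y-P_Qy),w-P_Qy\rangle\le0$ for $w\in Q$. It is uniformly continuous on bounded sets because $E_2$ is uniformly convex [7, Chapter 2].

**Lemma 2.1** (Xu [21]). *There is $C_q>0$ such that*
$$\|\xi-\zeta\|^q\le\|\xi\|^q-q\langle\zeta,J^{-1}\xi\rangle+C_q\|\zeta\|^q\qquad(\xi,\zeta\in E_1^*).$$

Put
$$D=A^{-1}(Q),\qquad r(x)=\operatorname{dist}(Ax,Q),\qquad g(x)=A^*J_2(Ax-P_QAx).$$
The function $r$ is convex and $\|A\|$-Lipschitz, hence weakly lower semicontinuous, and $D$ is its zero set. The map $g$ is uniformly continuous on bounded sets.

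The sequences $\{\alpha_n\}$ and $\{t_n\}$ are fixed from now on, subject to (3). Thus
$$\sigma:=1-C_q\|A\|^qt_+^{q-1}/q\in(0,1).$$

We use the following terms for a closed convex set $C\subset E_1$.

- $C$ is *consistent* if $C\cap D\ne\emptyset$.
- Scheme (2) *converges on $C$* if $\{x_n\}$ converges strongly for all $u,x_1\in C$.
- If $C\cap D=\{z\}$, the problem is *well posed on $C$* if every bounded sequence $\{z_j\}\subset C$ with $r(z_j)\to0$ converges strongly to $z$. Such a sequence always converges weakly to $z$.

We also need a perturbed form of Bregman monotonicity [4]. A sequence $\{x_n\}$ is *quasi-monotone* with respect to a nonempty set $\Omega$ if, for every bounded $\Omega_0\subset\Omega$, there are summable $\epsilon_n\ge0$ with
$$\Delta(x_{n+1},w)\le\Delta(x_n,w)+\epsilon_n\qquad(w\in\Omega_0).$$
In that case $\{x_n\}$ is bounded and $\lim_n\Delta(x_n,w)$ exists for each $w\in\Omega$.

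The next estimate is used at points $w$ which need not be solutions.

**Lemma 2.2.** *For every $w\in C$, scheme (2) satisfies*
$$
\begin{aligned}
\Delta(x_{n+1},w)\le\Delta(y_n,w)\le{}&\alpha_n\Delta(u,w)\\
&+(1-\alpha_n)\Big[\Delta(x_n,w)-t_nr(x_n)^{p-1}\big(\sigma r(x_n)-r(w)\big)\Big].
\end{aligned}\tag{7}
$$
*If $C$ is consistent and $\sum\alpha_n<\infty$, then $\{x_n\}$ is quasi-monotone with respect to $C\cap D$, $\sum r(x_n)^p<\infty$, and all weak cluster points lie in $C\cap D$.*

*Proof.* Write
$$Ax-Aw=(Ax-P_QAx)+(P_QAx-P_QAw)+(P_QAw-Aw).$$
Pairing with $J_2(Ax-P_QAx)$ gives
$$\langle g(x),x-w\rangle\ge r(x)^p-r(x)^{p-1}r(w).$$
Also $\|g(x)\|^q\le\|A\|^qr(x)^p$. Lemma 2.1 therefore bounds $\Delta\big(J^{-1}(Jx_n-t_ng(x_n)),w\big)$ by the square bracket in (7). The function $\xi\mapsto\Delta(J^{-1}\xi,w)$ is convex, which proves the second inequality. The first follows from (5) and (6). For the remaining assertions, take $w\in C\cap D$ and sum over $n$. ∎

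For fixed $R$, let $\omega$ be a common modulus of continuity on $B_R$ for the maps $J-tg$, $0\le t\le t_+$. Define
$$L=2R^{p-1}+t_+\sup_{B_R}\|g\|,\qquad \mu(\delta)=\sup\{\Delta(x,y):x,y\in B_R,\ \|x-y\|\le\delta\}.$$
By (4),
$$\mu(\delta)\le\delta\,\omega(\delta)=o(\delta)\qquad(\delta\to0). \tag{8}$$

**Lemma 2.3.** *Given $R>0$, $N\in\mathbb N$ and $\varepsilon>0$, there is $\kappa>0$ with the following property. Let $P\subset C\subset B_R$ be closed convex sets and let $u\in P$. Run (2) from $x_1=u$ with the constraint $C$ to obtain $x_n,y_n$, and with the constraint $P$ to obtain $\tilde x_n,\tilde y_n$. Put $\nu_n=J\tilde y_n-J\tilde x_{n+1}$, so that $\|\nu_n\|\le L$. If every $x\in C$ admits $x'\in P$ with*
$$\langle\nu_n,x-x'\rangle\le\kappa\qquad(n\le N),$$
*then $\|x_n-\tilde x_n\|\le\varepsilon$ for $n\le N$.*

*Proof.* Let $d_n=x_n-\tilde x_n$. For $n\le N$, the hypothesis and (6) for $P$ give $\langle\nu_n,d_{n+1}\rangle\le\kappa$. Using (4), and (6) for $C$ with $w=\tilde x_{n+1}$, we obtain
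$$
\begin{aligned}
\tau\|d_{n+1}\|^p&\le\langle Jx_{n+1}-J\tilde x_{n+1},d_{n+1}\rangle\\
&\le\langle Jy_n-J\tilde y_n,d_{n+1}\rangle+\langle\nu_n,d_{n+1}\rangle\le2R\,\omega(\|d_n\|)+\kappa .
\end{aligned}
$$
Since $d_1=0$, the resulting bounds for $\|d_1\|,\dots,\|d_N\|$ tend to $0$ with $\kappa$. They do not depend on $P$, $C$ or $u$. ∎

Finally, if $s_k\rightharpoonup0$, then
$$\overline{\operatorname{conv}}\{0,s_1,s_2,\dots\}=\Big\{\sum c_ks_k:\ c_k\ge0,\ \sum c_k\le1\Big\}. \tag{9}$$
Indeed, the right side is weakly compact, because $c\mapsto\sum c_ks_k$ is weak\*-to-weak continuous on $\ell_1$.

## 3. Main Results

We begin with the construction from which all our necessary conditions follow.

**Theorem 3.1.** *Assume $\sum\alpha_n<\infty$. Let $z\in D$, let $V\subset E_1$ be nonempty, bounded, closed and convex, and let*
$$e_j\rightharpoonup0,\qquad\inf_j\|e_j\|>0,\qquad r(z+e_j)\to0 .$$
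*Put $W=\operatorname{conv}\{0,e_1,e_2,\dots\}$ and suppose that*
$$z+\theta v+w\notin D\qquad(0<\theta\le1,\ v\in V,\ w\in W). \tag{10}$$
*Then there is a closed convex set $C$ with*
$$z+V\subset C\subset z+[0,1]V+\overline W,\qquad C\cap D=\{z\},$$
*and there is $u\in C$ such that the sequence (2) with $x_1=u$ satisfies $x_n\rightharpoonup z$ and $\liminf\|x_n-z\|>0$. Its Cesàro means do not converge strongly either.*

*Proof.* We divide the proof into five steps.

**Step 1. Constants.** Shortening the vectors $e_j$ to a common positive length preserves the hypotheses. We may thus assume $\|e_j\|=\lambda\le1$. Fix $v_0\in V$ and $M\ge1$ with $V\subset B_M$. Take $R=\|z\|+M+2$ in the definitions of $L$ and $\mu$, and put $\Lambda=\mu(2R)$.

Choose $\rho\in(0,\frac12]$ with $\mu(2\rho)\le\tau(\lambda/16)^p$, and set $d=\tau(\rho\lambda/2)^p$. By (8) there are integers $m_1<m_2<\cdots$ such that $\delta_j=1/m_j$ satisfies
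$$\delta_1\le\frac{\rho\lambda}{80},\qquad\sum_jm_j\,\mu(7\delta_j)\le\frac d{16}. \tag{11}$$
Next choose $n_0\ge1$ and $\eta_0\in(0,\frac12]$ so that
$$\sum_{n\ge n_0}\alpha_n\le\min\Big\{\frac12,\frac d{4\Lambda}\Big\},\qquad n_0t_+\|A\|^{p-1}\eta_0\le\tau\delta_1^p. \tag{12}$$

**Step 2. The set $C$.** Let $K_1=1$, $K_{j+1}=K_j+m_j$ and $I_j=\{K_j,\dots,K_{j+1}-1\}$. We shall select a subsequence of the given vectors, again written $\{e_j\}$, and heights $h_k>0$. They determine
$$a_k=e_j+(k-K_j)\delta_j(e_{j+1}-e_j)\quad(k\in I_j),\qquad s_k=a_k+h_kv_0,$$
$$u=z+\rho s_1,\qquad P_j=z+\operatorname{conv}\big(V\cup\{0,s_1,\dots,s_{K_{j+1}}\}\big).$$
The set $P_j$ is weakly compact and depends only on $e_1,\dots,e_{j+1}$ and $h_1,\dots,h_{K_{j+1}}$.

Put $h_0=\kappa_0=1$. At the start of round $j$, the vectors $e_1,\dots,e_{j-1}$ are known. We then make three choices.

(a) For each $k\in I_j$ in increasing order, choose $h_k\in(0,h_{k-1}]$ with
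$$Mh_k\le\delta_j,\qquad2M\|A\|h_k\le\sigma\eta_{k-1},\qquad2LMh_k\le\kappa_{j-1}.$$
The set
$$F_k=z+[\delta_jh_k,1]V+\operatorname{conv}\{0,e_1,\dots,e_{j-1}\}$$
is weakly compact and misses $D$, by (10). Since $r$ is weakly lower semicontinuous, we can choose $\eta_k\in(0,\eta_{k-1}^{4p}]$ and a closed convex weak neighbourhood $U_k$ of $0$ such that $r>2\eta_k$ on $F_k+U_k$.

(b) Write $\bar\eta_j=\eta_{K_{j+1}-1}$. Choose
$$N_j\ge n_0+\frac{4\tau}{\sigma t_-\bar\eta_j^{\,p}},\qquad\varepsilon_j=\min\{\delta_j,\bar\eta_j/\|A\|\},$$
and let $\kappa_j$ be given by Lemma 2.3 for $R,N_j,\varepsilon_j$.

(c) Select $e_j$ so far out in the given sequence that:

- $e_j\in U_k$ for all $k<K_{j+1}$, and $r(z+e_j)\le\sigma\bar\eta_j/2$;
- if $j\ge2$, then $|\langle\psi,e_j\rangle|\le\lambda/8$ for the unit functional $\psi$ that norms $e_{j-1}$;
- for each $i\le j-2$, we have $|\langle\nu_n,e_j\rangle|\le\kappa_i/2$ for the functionals $\nu_n$, $n\le N_i$, which Lemma 2.3 associates with $P_i$ and $u$.

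The sets $P_i$ in the last condition are already known. There are finitely many conditions, and each holds for all sufficiently late terms. This completes round $j$.

We have $\|s_k\|\le2$ and $s_k\rightharpoonup0$. Define
$$C=z+\Big\{c_0v+\sum_{l\ge1}c_ls_l:\ v\in V,\ c_l\ge0,\ \sum_{l\ge0}c_l\le1\Big\}. \tag{13}$$
By (9), $C$ is the convex hull of two weakly compact convex sets, so it is closed and convex. It lies in $B_R$ and contains every $P_j$.

Call $H=c_0+\sum_{l\ge1}c_lh_l$ the *height* of a representation in (13). The represented point has the form
$$z+Hv'+\sum_ib_ie_i,\qquad v'\in V,\quad b_i\ge0,\quad\sum_ib_i\le1. \tag{14}$$
Thus $C$ satisfies the stated inclusions. Let $\{x_n\}$ be generated by (2) on $C$, with $x_1=u$.

**Step 3. Four properties of the construction.**

(A) *Every point of the segment $[e_j,e_{j+1}]$ has norm at least $\lambda/4$.*

For $x=(1-\theta)e_j+\theta e_{j+1}$, choice (c) gives $\|x\|\ge(1-\theta)\lambda-\lambda/8$. The triangle inequality gives $\|x\|\ge(2\theta-1)\lambda$. Add twice the first inequality to the second.

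(B) *For every $l\ge1$, $r(z+s_l)\le\sigma\eta_{l-1}$.*

Convexity of $r$ and (c) give $r(z+a_l)\le\sigma\eta_l/2$. By (a), the height adds at most $\sigma\eta_{l-1}/2$.

(C) *If $k\in I_j$ and $x\in C$ has a representation of height at least $\delta_jh_k$, then $r(x)>2\eta_k$.*

In (14), the terms with $i\ge j$ sum to an element of $U_k$, and the remaining terms sum to an element of $F_k$. This proves (C). Every point of $C\setminus\{z\}$ has positive height, so $C\cap D=\{z\}$. Lemma 2.2 now gives $x_n\rightharpoonup z$.

(D) *For $n\le N_j$, $\operatorname{dist}(x_n,P_j)\le\varepsilon_j$.*

Let $K=K_{j+1}$, so that $a_K=e_{j+1}$. For $l>K$, let $\theta_l\in[0,1]$ be the coefficient of $e_{j+1}$ in the definition of $a_l$. Given $x\in C$, replace each $s_l$ with $l>K$ in (13) by $\theta_ls_K$. This produces $x'\in P_j$ with
$$x-x'\in[-h_K,h_K]v_0+\overline{\operatorname{conv}}\{0,e_{j+2},e_{j+3},\dots\}.$$
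For the functionals $\nu_n$, $n\le N_j$, associated with $P_j$, choices (a) and (c) yield
$$\langle\nu_n,x-x'\rangle\le LMh_K+\kappa_j/2\le\kappa_j.$$
Lemma 2.3 proves (D).

**Step 4. Comparison points.** By (7) with $w=z$ and induction,
$$\Delta(x_n,z)\le\Delta(u,z)\le\tau(\lambda/16)^p.$$
Using (4), and summing (7) with the help of (12), we get
$$\|x_n-z\|\le\frac\lambda{16},\qquad r(x_n)\le\|A\|,\qquad\sum_{n\ge n_0}r(x_n)^p\le\frac{4\tau}{\sigma t_-}. \tag{15}$$
For $k\ge1$, let $n_k$ be the least $n\ge n_0$ with $r(x_n)<\eta_k$. These indices are nondecreasing, and
$$n_k\le n_0+\frac{4\tau}{\sigma t_-\eta_k^p}\le N_j\qquad(k\in I_j). \tag{16}$$

Let $j(k)$ denote the index of the block containing $k$, and put $j(0)=1$. We claim that for each $k\ge0$ there is $w_k$ with
$$\|x_{n_k}-z-w_k\|\le7\delta_{j(k)},\qquad2w_k\in\operatorname{conv}\{0,s_{k+2},s_{k+3},\dots\}. \tag{17}$$
Note first that $\|s_{k+2}-s_{k+1}\|\le3\delta_{j(k)}$.

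For $k=0$, property (B) and convexity give $r(u)\le\eta_0$. Hence (7) with $w=u$ gives
$$\Delta(x_{n+1},u)\le\Delta(x_n,u)+t_+\|A\|^{p-1}\eta_0.$$
By (12), $\|x_{n_0}-u\|\le\delta_1$. Thus $w_0=\rho s_2$ satisfies (17).

Now let $k\in I_j$ and $K=K_{j+1}$. By (D) and (16), some point
$$x'=z+c_0v+\sum_{l=1}^Kc_ls_l\in P_j$$
lies within $\varepsilon_j$ of $x_{n_k}$. Then $r(x')<2\eta_k$, so its height is less than $\delta_jh_k$, by (C). It follows that $\|c_0v\|\le\delta_j$ and $\sum_{l=1}^kc_l\le\delta_j$. Therefore
$$\Big\|x_{n_k}-z-\sum_{l=k+1}^Kc_ls_l\Big\|\le4\delta_j. \tag{18}$$
The points $a_{k+1},\dots,a_K$ lie on $[e_j,e_{j+1}]$. By (A), (15), (18) and (11),
$$\frac\lambda4\sum_{l=k+1}^Kc_l\le\Big\|\sum_{l=k+1}^Kc_la_l\Big\|\le\frac\lambda{16}+5\delta_j\le\frac\lambda8 .$$
These coefficients thus sum to at most $\frac12$. Let $w_k$ be the sum in (18) with $s_{k+1}$ replaced by $s_{k+2}$. This proves (17).

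**Step 5. Failure of strong convergence.** By (17) and (B), both $z+w_k$ and $z+2w_k$ belong to $C$ and have residual $r$ at most $\sigma\eta_{k+1}$. The function
$$\ell_k(w)=\Delta(x_{n_k},w)-\Delta(x_{n_{k+1}},w)$$
is affine in $w$. For $n_k\le n<n_{k+1}$ we have $r(x_n)\ge\eta_{k+1}$, so (7) gives
$$\ell_k(z+2w_k)\ge-\Lambda\sum_{n_k\le n<n_{k+1}}\alpha_n .$$
On the other hand,
$$\ell_k(z+w_k)\le\Delta(x_{n_k},z+w_k)\le\mu(7\delta_{j(k)}).$$
Consequently,
$$\ell_k(z)=2\ell_k(z+w_k)-\ell_k(z+2w_k)\le2\mu(7\delta_{j(k)})+\Lambda\sum_{n_k\le n<n_{k+1}}\alpha_n .$$
By (11) and (12), the right sides sum over $k\ge0$ to at most $d/2$. Moreover,
$$\|x_{n_0}-z\|\ge\rho\lambda-2\delta_1\ge\rho\lambda/2,$$
so $\Delta(x_{n_0},z)\ge d$. We conclude that$$\Delta(x_{n_k},z)\ge d/2\qquad(k\ge0). \tag{19}$$

If $\{n_k\}$ were eventually constant, the corresponding iterate would lie in $C\cap D=\{z\}$, contrary to (19). Hence $n_k\to\infty$. The limit of $\Delta(x_n,z)$ exists by Lemma 2.2, and it is at least $d/2$. Therefore $\liminf\|x_n-z\|>0$.

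Finally, for $n_k\le n\le n_k+\eta_{k+1}^{-1/2}$, inequality (7) gives
$$\Delta(x_n,z+w_k)\le\mu(7\delta_{j(k)})+\Lambda\sum_{i\ge n_k}\alpha_i+t_+\|A\|^{p-1}\eta_{k+1}^{1/2}.$$
The right side tends to $0$ as $k\to\infty$. By (16) and $\eta_{k+1}\le\eta_k^{4p}$, we have $n_k=o(\eta_{k+1}^{-1/2})$. The Cesàro mean at the end of this interval therefore differs from $x_{n_k}$ by $o(1)$. So the means do not converge strongly to their weak limit $z$. ∎

Condition (10) is easy to arrange when a suitable supporting functional exists.

**Corollary 3.2.** *Assume $\sum\alpha_n<\infty$. Let $S$ be closed and convex, and let $\{z_j\}\subset S$ converge weakly, but not strongly, to $z\in S\cap D$, with $r(z_j)\to0$. Suppose that some $\varphi\in E_1^*$ is nonpositive on $(S\cap D)-z$ and positive somewhere on $S-z$. Then there is a bounded closed convex set $C\subset S$, with $C\cap D=\{z\}$, on which (2) does not converge.*

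*Proof.* After rescaling $\varphi$, choose $v\in S-z$ with $\langle\varphi,v\rangle=1$. Put
$$\theta_j=|\langle\varphi,z_j-z\rangle|,\qquad e_j=\tfrac14(z_j-z+\theta_jv),\qquad V=\{v/2\}.$$
Since $\theta_j\to0$, we have $e_j\rightharpoonup0$ and $r(z+e_j)\to0$. Passing to a subsequence, we may assume $\theta_j\le1$ and $\inf\|e_j\|>0$. Convexity then gives $z+[0,1]V+\overline W\subset S$. As $\langle\varphi,e_j\rangle\ge0$, condition (10) holds, and Theorem 3.1 applies. ∎

We now prove the criterion.

**Theorem 3.3.** *Let $E_1$ be $p$-uniformly convex and uniformly smooth, and let $E_2$ be uniformly convex and uniformly smooth. Assume (3) and $\sum\alpha_n<\infty$. For every closed convex set $S\subset E_1$, the following are equivalent.*

(i) *Scheme (2) converges on every consistent closed convex set $C\subset S$.*

(ii) *The problem is well posed on every closed convex set $C\subset S$ for which $C\cap D$ is a singleton.*

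(iii) *For every consistent closed convex set $C\subset S$, each sequence which is quasi-monotone with respect to $C\cap D$ and satisfies $\operatorname{dist}(x_n,C)\to0$ and $r(x_n)\to0$ converges strongly.*

*Proof.* Lemma 2.2 shows that (iii) implies (i).

Suppose that (ii) fails for $C$, with $C\cap D=\{z\}$. Some sequence in $C$ with vanishing residuals then converges weakly, but not strongly, to $z$. In particular $C\ne\{z\}$, so some functional is positive at a point of $C-z$. Corollary 3.2, applied with $C$ in place of $S$, shows that (i) fails.

It remains to derive (iii) from (ii). Let $C$ and $\{x_n\}$ be as in (iii). Choose $x_n'\in C$ with $\|x_n-x_n'\|\to0$, and put
$$G=\overline{\operatorname{conv}}\{x_n':n\ge1\},\qquad\Omega_0=G\cap D.$$
The set $G$ is a bounded subset of $C$. Along an infinite set $\mathcal N$ of indices, $x_n\rightharpoonup z\in\Omega_0$ and $Jx_n\rightharpoonup\xi$. Let $d=\lim_n\Delta(x_n,z)$. By (4), it suffices to exclude $d>0$.

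Suppose $d>0$. For $w\in\Omega_0$ and $k<n$,
$$
\begin{aligned}
&\Delta(x_n,z)-\Delta(x_k,z)+\langle Jx_k-Jx_n,w-z\rangle\\
&\qquad=\Delta(x_n,w)-\Delta(x_k,w)\le\sum_{i\ge k}\epsilon_i .
\end{aligned}
$$
Put $\varphi_k=Jx_k-\xi$ and $e_k=x_k'-z$. Letting $n\to\infty$ in $\mathcal N$, we obtain
$$\sup_{w\in\Omega_0}\langle\varphi_k,w-z\rangle\le\Delta(x_k,z)-d+\sum_{i\ge k}\epsilon_i\longrightarrow0 .$$
Along $\mathcal N$, both $\varphi_k$ and $e_k$ are weakly null, and by (4),
$$\langle\varphi_k,e_k\rangle=\langle Jx_k-Jz,x_k-z\rangle+o(1)\ge d+o(1).$$
We can therefore select a subsequence, relabelled by $j=1,2,\dots$, such that
$$\sup_{w\in\Omega_0}\langle\varphi_j,w-z\rangle\le4^{-j},\qquad\langle\varphi_j,e_j\rangle\ge\frac d2,\qquad|\langle\varphi_j,e_i\rangle|\le4^{-j}\quad(i\ne j). \tag{20}$$

Define
$$v=\sum_{i\ge1}2^{-i}e_i,\qquad z_j=z+\Big(1-\frac1j\Big)e_j+\frac vj,\qquad C'=\overline{\operatorname{conv}}\{z,z_1,z_2,\dots\}\subset G.$$
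By (9), every $w\in C'\setminus\{z\}$ has the form $z+\sum b_ie_i$, where $\sum b_i\le1$ and, for some $\theta>0$, $b_i\ge\theta2^{-i}$ for all $i$. For large $j$,
$$\langle\varphi_j,w-z\rangle\ge\theta2^{-j}\frac d2-4^{-j}>4^{-j}.$$
Thus $w\notin\Omega_0$, and so $C'\cap D=\{z\}$.

The sequence $\{z_j\}\subset C'$ is bounded and $r(z_j)\to0$. It does not converge strongly to $z$, because $\{\varphi_j\}$ is bounded and $\langle\varphi_j,e_j\rangle\ge d/2$. This contradicts (ii). ∎

When all constraints are allowed, the criterion can be expressed through $A$ and $Q$ alone.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, scheme (2) converges on every consistent closed convex subset of $E_1$ if and only if*
$$z_j\rightharpoonup z\in\partial\big(A^{-1}(Q)\big)\ \text{ and }\ \operatorname{dist}(Az_j,Q)\to0\quad\Longrightarrow\quad z_j\to z. \tag{K}$$

*Proof.* Assume (K), and let $C\cap D=\{z\}$. If $C=\{z\}$, the problem is well posed on $C$. Otherwise $z\in\partial D$ by convexity of $C$, and (K) gives well-posedness. Theorem 3.3 applies.

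Conversely, suppose that (K) fails. There are $z\in\partial D$ and $e_j\rightharpoonup0$ with $\inf\|e_j\|>0$ and $r(z+e_j)\to0$. Separating $D$ from exterior points which tend to $z$, we find unit functionals $\varphi_n$ with
$$\sup_{w\in D}\langle\varphi_n,w-z\rangle\to0.$$
We may assume $\varphi_n\rightharpoonup\varphi$.

*Case 1: $\varphi\ne0$.* Then $\varphi$ is nonpositive on $D-z$, and Corollary 3.2 applies with $S=E_1$.

*Case 2: $\varphi=0$.* The sets
$$T_m=D-z-\operatorname{conv}\{0,e_1,\dots,e_m\}$$
are closed, convex and increasing, and they contain $0$. For each $m$, $\sup_{T_m}\varphi_n\to0$ as $n\to\infty$. If $T_m$ contained a ball $y+B_\delta$, these suprema would be at least $\langle\varphi_n,y\rangle+\delta$, which tends to $\delta$. Thus each $T_m$ is nowhere dense.

By Baire's theorem there is $v\notin\bigcup_mmT_m$. Then $\theta v\notin T_m$ for all $\theta>0$ and all $m$. This gives (10) for $V=\{v\}$, and Theorem 3.1 completes the proof. ∎

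Theorems 1.1 and 3.3 together determine when the divergence condition on the Halpern weights can be omitted.

**Corollary 3.5.** *Let $E_1$ and $E_2$ be $p$-uniformly convex and uniformly smooth, and let $S\subset E_1$ be closed and convex. Assume (3), $\alpha_n\in(0,1)$ and $\alpha_n\to0$. Then (2) converges on every consistent closed convex subset of $S$ if and only if $\sum\alpha_n=\infty$ or condition* (ii) *of Theorem 3.3 holds.*

**Corollary 3.6.** *Let $Q$ be a nonempty closed convex subset of a real Hilbert space. The following are equivalent.*

(a) *For every closed convex set $C$ meeting $Q$ and every $x$, the sequence $(P_CP_Q)^nx$ converges in norm.*

(b) *Every sequence in $Q$ which converges weakly to a boundary point of $Q$ converges in norm.*

*If $Q$ has empty interior, these conditions hold if and only if $Q$ is boundedly compact.*

*Proof.* Apply Theorem 3.4 with $A=I$, $p=q=2$, $C_q=1$, $t_n=1$ and $\alpha_n=0$. Replacing $z_j$ by $P_Qz_j$ shows that (K) is equivalent to (b). If $Q=\partial Q$, condition (b) is equivalent to bounded compactness, since bounded sequences have weakly convergent subsequences. ∎

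## 4. An Application

We now take $Q=\{b\}$ and consider the convexly constrained linear inverse problem

$$Ax=b,\qquad x\in C. \tag{21}$$

For $\alpha_n=0$, scheme (2) is the projected Landweber method
$$x_{n+1}=\Pi_CJ^{-1}\big[Jx_n-t_nA^*J_2(Ax_n-b)\big].$$
The assumptions of Theorem 3.3 remain in force throughout this section.

**Corollary 4.1.** *Let $S$ be closed and convex, with $b\in A(S)$ and $A(S)\ne\{b\}$. Scheme (2) converges on every consistent closed convex subset of $S$ if and only if every bounded sequence $\{z_j\}\subset S$ with $Az_j\to b$ has a strongly convergent subsequence. For $S=E_1$, this holds if and only if $A$ has closed range and finite-dimensional kernel.*

*Proof.* The stated compactness property implies condition (ii) of Theorem 3.3.

If the property fails, some sequence in $S$ with $Az_j\to b$ converges weakly, but not strongly, to a solution $z$. Choose $v\in S-z$ with $Av\neq0$, and $\psi\in E_2^*$ with $\langle\psi,Av\rangle>0$. The functional $A^*\psi$ vanishes on $D-z$, so Corollary 3.2 applies.

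For $S=E_1$, translation reduces the property to the case $b=0$. It then says exactly that $\ker A$ is finite-dimensional and that $A$ is bounded below on a closed complement of $\ker A$. ∎

The freedom to choose $V$ in Theorem 3.1 also locates the bad constraints among all bounded ones.

**Theorem 4.2.** *Let $A$ be injective with non-closed range, and let $b=Az$. Equip the bounded closed convex sets containing $z$ with the Hausdorff metric. Such a set $S$ is a limit of sets of this family on which (2) does not converge if and only if $z\notin\operatorname{int}S$.*

*Proof.* Here $D=\{z\}$.

*Case 1: $z\notin\operatorname{int}S$.* Given $\varepsilon>0$, choose $y\notin S$ with $\|y-z\|\le\varepsilon$, and put $V=S-y$. Since $0\notin V$, some $\varphi\in E_1^*$ is positive on $V$.

The operator $A$ is not bounded below, so there are unit vectors whose images tend to $0$. They are weakly null, since $A$ is injective. A perturbation tending to $0$ in norm, followed by rescaling, gives
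$$e_j\in\ker\varphi,\qquad\|e_j\|=\varepsilon,\qquad e_j\rightharpoonup0,\qquad Ae_j\to0.$$
Condition (10) holds because $\langle\varphi,\theta v+w\rangle>0$. The set $C$ supplied by Theorem 3.1 satisfies $S\subset C+B_\varepsilon$ and $C\subset S+B_{2\varepsilon}$.

*Case 2: $z\in\operatorname{int}S$.* Comparison of support functions shows that every set $C$ of the family sufficiently close to $S$ contains a ball $z+B_\delta$. We prove that (2) converges on $C$, using the minimal-residual argument known from the unconstrained Landweber method [14, 17].

Put $\nu_n=Jy_n-Jx_{n+1}$. By (5), (6) and (7),
$$\delta\|\nu_n\|\le\langle\nu_n,x_{n+1}-z\rangle\le\Delta(x_n,z)-\Delta(x_{n+1},z)+\alpha_n\Delta(u,z).$$
Hence
$$Jx_{n+1}-Jx_n=-(1-\alpha_n)t_ng(x_n)+\zeta_n,\qquad\sum\|\zeta_n\|<\infty, \tag{22}$$
where $\zeta_n=\alpha_n(Ju-Jx_n)-\nu_n$.

Since $\lim\Delta(x_n,z)$ exists, it suffices to find a subsequence converging strongly to $z$. Write $r_n=r(x_n)$. If $r_n=0$ infinitely often, we are done. Otherwise $r_n>0$ for $n\ge k_0$. As $r_n\to0$, infinitely many $n$ satisfy $r_n=\min_{k_0\le i\le n}r_i$.

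For these $n$ and $k_0\le k<n$, the bound $|\langle g(x_i),x_n-z\rangle|\le r_i^{p-1}r_n$ and (22) give
$$\langle Jx_n-Jx_k,x_n-z\rangle\le t_+\sum_{i\ge k}r_i^p+\operatorname{diam}(C)\sum_{i\ge k}\|\zeta_i\|.$$
Let $n\to\infty$ along these indices, using $x_n\rightharpoonup z$, and then let $k\to\infty$. We obtain $\langle Jx_n-Jz,x_n-z\rangle\to0$ along the subsequence, and (4) completes the proof. ∎

**Example 4.3.** Let $E_1=E_2=L_p([0,1])$, $2\le p<\infty$, and let $A$ be a nonzero integral operator with continuous kernel. Since $A$ is compact, (K) fails at every boundary point of $D$. Thus, whenever $\emptyset\ne A^{-1}(Q)\ne E_1$, there is a constraint $C$ for which (1) has a unique solution and a CQ sequence converges to it only weakly. This applies to the rank-two kernel $s^2+t^2$ and the half-space $Q$ of [19, Example 4.2].

Suppose in addition that $A$ is injective. Let $S=\{x:0\le x\le1\}$ and $Q=\{Az\}$, where $z\in S$. Then the projected Landweber method converges on every closed convex $C$ with $z\in C\subset S$ if and only if $z$ is a characteristic function.

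Indeed, by Corollary 4.1 we must decide whether weak convergence to $z$ within $S$ is strong. If $z$ is a characteristic function, then
$$\|z_j-z\|_p^p\le\int_0^1|z_j-z|=\int_0^1(z_j-z)(1-2z)\to0.$$
Otherwise $z_j=z+\min\{z,1-z\}\chi_j$, where $\chi_j$ are the Rademacher functions, converges to $z$ only weakly.

**Remark 4.4.** We close with three comments on the scope of these results.

1. Theorems 3.3 and 3.4 use no weak continuity of the duality mapping. Condition (ii) does not involve the parameters or the choice of an admissible equivalent norm. Changing these cannot restore strong convergence for all constraints while the anchor weights remain summable.

2. Corollary 3.6 shows that the phenomenon discovered by Hundal for a hyperplane occurs for every closed convex set with empty interior that is not boundedly compact. Corollary 4.1 gives the exact replacement for Eicke's compactness assumption when the constraint is arbitrary. To our knowledge, these necessity statements are new even in Hilbert spaces.

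3. The criterion concerns all closed convex subsets of $S$. It does not decide convergence for one individual ill-posed problem, which may still converge, as Case 2 of Theorem 4.2 shows. The set $C$ and the starting point in Theorem 3.1 are constructed after the sequences $\{\alpha_n\}$ and $\{t_n\}$ have been fixed.

## References

[1] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28 (1978), 369–376.

[2] F. Battistoni, E. Miglierina, A note on the moment problem for codimension greater than 1, arXiv:2412.10162.

[3] H. H. Bauschke, J. M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, Set-Valued Anal. 1 (1993), 185–212.

[4] H. H. Bauschke, J. M. Borwein, P. L. Combettes, Bregman monotone optimization algorithms, SIAM J. Control Optim. 42 (2003), 596–636.

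[5] H. H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004), 715–738.

[6] H. H. Bauschke, Tran Thanh Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

[7] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, American Mathematical Society, 2000.

[8] J. M. Borwein, B. Sims, M. K. Tam, Norm convergence of realistic projection and reflection methods, Optimization 64 (2015), 161–178.

[9] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002), 441–453.

[10] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[11] C. Clason, B. Kaltenbacher, E. Resmerita, Regularization of ill-posed problems with non-negative solutions, arXiv:1805.01722.

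[12] B. Eicke, Iteration methods for convexly constrained ill-posed problems in Hilbert space, Numer. Funct. Anal. Optim. 13 (1992), 413–429.

[13] L. G. Gubin, B. T. Polyak, E. V. Raik, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7 (1967), no. 6, 1–24.

[14] M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995), 21–37.

[15] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[16] E. Matoušková, S. Reich, The Hundal example revisited, J. Nonlinear Convex Anal. 4 (2003), 411–427.

[17] F. Schöpfer, A. K. Louis, T. Schuster, Nonlinear iterative methods for linear ill-posed problems in Banach spaces, Inverse Problems 22 (2006), 311–329.

[18] F. Schöpfer, T. Schuster, A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Problems 24 (2008), 055008.

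[19] Y. Shehu, Strong convergence result of split feasibility problems in Banach spaces, Filomat 31 (2017), 1559–1571.

[20] F. Wang, A new algorithm for solving the multiple-sets split feasibility problem in Banach spaces, Numer. Funct. Anal. Optim. 35 (2014), 99–110.

[21] H.-K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.
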